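# Losing dimensions briefly: the lifetime of geometric memorization under the empirical score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric memorization is the proposal that a diffusion model overfits in stages, losing some directions of variation while keeping others. We bound how long such a stage can last when generation is driven by the exact empirical score. Take any distribution on $\mathbb R^d$, any number of i.i.d. training points, and any time range whose logarithmic length is polynomial in $d$. The expected logarithmic time during which the empirical Jacobian has lost $k$ directions of the true Jacobian, without collapsing completely, is $O(k^{-1/2}\log^3 d)$. The exponent $1/2$ cannot be improved: a manifold built from rank-one matrices, in dimension $d\asymp k^4$, has an intermediate stage of length $\Omega(k^{-1/2})$. At noised held-out points the bound fails. There we construct Gaussian mixtures that lose subspaces in any prescribed order and at any prescribed times.

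---

A diffusion model that fits its training loss exactly follows the empirical score and returns a training point. Achilli et al. [1] conjectured that the process gives up its degrees of freedom progressively on the way. They supported this with experiments on trained networks and with a heuristic Random Energy Model calculation for Gaussian data. In that calculation a smoothed Jacobian of the empirical score, evaluated at the origin, loses the high-variance subspace first and keeps the low-variance one for a while. They left open how this static picture relates to sampling.

Statistical physics predicts a collapse time for trajectories in specific high-dimensional models, including manifold models [2–4], and describes the associated transition of kernel density estimators [5]. Dodson et al. [6] bound the noise levels at which one training point dominates in terms of nearest-neighbour distances. Critical-window theory [7] bounds the times at which a trajectory selects a subpopulation. Error bounds for empirical Jacobians and dimension estimates are available when the sample is large for the noise level [8, 9], and Jacobian spectra along the trajectories of trained networks are measured in [10]. To our knowledge, none of these results decides whether some data distribution, perhaps curved or hierarchical, has a long phase of partial dimension loss.

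We give a bound on this phase that holds for all distributions and all sample sizes, and an example showing that its exponent is optimal.

*Setting.* Let $y^1,\dots,y^N$ be i.i.d. from a distribution $P$ on $\mathbb R^d$, with empirical measure $\hat P$. Write $\gamma_t$ for the density of $\mathcal N(0,tI)$, and put $p_t=P*\gamma_t$ and $\hat p_t=\hat P*\gamma_t$. The exactly initialized reverse diffusion driven by $\nabla\log\hat p_t$ has the law of
$$x_t=Y+W_t,$$
read from large to small $t$. Here $Y$ is a uniformly chosen training point and $W$ is a Brownian motion. Unless stated otherwise, expectations include the training set, so we may take $Y=y^1$.

The Jacobians of the true and empirical denoisers are
$$A=I+t\nabla^2\log p_t(x)=\frac{\operatorname{Cov}\pi}{t},\qquad \hat A=I+t\nabla^2\log\hat p_t(x)=\frac{\operatorname{Cov}\hat\pi}{t},$$
where $\pi,\hat\pi$ are the posteriors of the clean point given $x_t=x$ under the priors $P,\hat P$. For a linear Gaussian manifold at small $t$, tangent directions have eigenvalue near $1$ and normal directions have eigenvalue $0$. In the spirit of spectral dimension estimators [11, 12], let $\dim_cA$ be the number of eigenvalues of $A$ larger than $c$.

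## 1 Results

### 1.1 A universal bound on the intermediate phase

Fix thresholds $0<a<b<1$. We call a state $(x,t)$ **partially memorized at level $k$** if both of the following hold.

1. There is a $k$-dimensional subspace whose unit vectors all satisfy $v^\top Av\ge b$ and $v^\top\hat Av\le a$.
2. Some direction survives: $\dim_a\hat A\ge1$.

The subspace may depend on $x$, $t$ and the training set. By intersecting spectral subspaces, condition 1 holds whenever $\dim_bA-\dim_a\hat A\ge k$. Comparing with $A$ at the same state separates overfitting from low dimensionality of the data themselves, a distinction drawn in [13]. The lifetime of the phase is
$$\mathcal T_k=\int_{t_0}^{t_1}\mathbf 1\{(x_t,t)\text{ is partially memorized at level }k\}\,\frac{dt}t .$$

We control it through the discrepancy
$$\mathcal E_\varepsilon=\big\|(A-(1+\varepsilon)\hat A)_+\big\|_F+\big\|(\hat A-(1+\varepsilon)A)_+\big\|_F ,$$
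where $(\cdot)_+$ is the positive part of a symmetric matrix.

**Theorem 1.** *Let $P$, $N$ and $0<t_0<t_1$ be arbitrary, let $0<\varepsilon\le1$, and let $n\ge\max\{3,d,\log(t_1/t_0)\}$. Along the empirical-score trajectory,*
$$\mathbb E\int_{t_0}^{t_1}\mathcal E_\varepsilon\,\mathbf 1\{\operatorname{tr}\hat A\ge1/n\}\,\frac{dt}t\le C\varepsilon^{-3}\log^3n, \tag{1}$$
*with $C$ an absolute constant. Consequently, for every $k\ge1$,*
$$\mathbb E\,\mathcal T_k\le C_{a,b}\,\frac{\log^3n}{\sqrt k}. \tag{2}$$

There is no smoothness, moment or manifold assumption, and the bounds do not depend on $N$. They involve only the marginals of $x_t$, so they also hold for the probability-flow sampler and for measurements at noised training points.

In the limit where the lost subspace has dimension proportional to $d$, the expected lifetime on any fixed time range is $O(d^{-1/2}\log^3d)$. No choice of data makes this a phase of nonvanishing duration.

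The intuition for the exponent is that a $\chi^2$ test detects $k$ missing unit variances at signal-to-noise ratio $k^{-1/2}$. A trajectory that has lost $k$ dimensions should therefore become distinguishable from a true trajectory after logarithmic time $k^{-1/2}$. The following statement makes this precise for any pair of distributions.

**Proposition 2.** *Let $P,\hat P$ be any two fixed distributions on $\mathbb R^d$, and let $x_t\sim\hat p_t$. For $0<\varepsilon\le1$ and $K\ge\max\{3,d,\log(t_1/t_0)\}$,*
$$\mathbb E\int_{t_0}^{t_1}\mathcal E_\varepsilon\,\mathbf 1\{\hat p_t(x_t)\le Kp_t(x_t)\}\,\frac{dt}t\le C\varepsilon^{-3}\log^3K .$$

Theorem 1 follows because, for an i.i.d. sample, a large ratio $\hat p_t/p_t$ forces complete collapse with high probability.

### 1.2 A manifold that attains the exponent

**Theorem 3.** *Fix $0<a<b<1$. For every large $k$ there exist*

- *a distribution on a smooth two-component manifold of dimension $m\asymp k^2$ in $\mathbb R^d$, with $d\asymp k^4$;*
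- *a sample size $N$ with $\log N\sim m/4$;*
- *intervals $I_{\rm late}<I_{\rm early}$ in $[1,2]$, each of logarithmic length at least $ck^{-1/2}$;*
- *an event $G$ of probability at least $1/4$ for the empirical-score trajectory,*

*with the following property. For each $t$ in either interval, on $G$ and outside an event of probability $o(1)$ uniformly in $t$, we have $\dim_bA\ge3k$ and*
$$\dim_b\hat A\ge3k\quad(t\in I_{\rm early}),\qquad k\le\dim_b\hat A\le\dim_a\hat A\le k+C\sqrt k\quad(t\in I_{\rm late}).$$
*In particular $\mathbb E\,\mathcal T_k\ge c'k^{-1/2}$ on $[1,2]$. All constants depend only on $a,b$.*

These trajectories do memorize geometrically. They first have at least $3k$ free directions, and then pass through a plateau with about $k$. For this family Theorem 1 gives $\mathbb E\,\mathcal T_k=O(k^{-1/2}\log^3k)$, so the two bounds match up to $\log^3k$.

The example uses two nearby sheets of rank-one matrices, observed just below the spiked-matrix threshold [14]. The observation cannot reliably tell the sheets apart, although their posterior covariances differ greatly in order $k$ directions. The training set stops representing one sheet before the other.

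### 1.3 Arbitrary memorization orders at held-out points

**Theorem 4.** *Fix $\infty=T_0>T_1>\dots>T_{R+1}>0$. For each $m$, let $\Sigma_0,\dots,\Sigma_R$ be positive semidefinite $m\times m$ matrices with operator norms bounded uniformly in $m$. There is a Gaussian mixture on $\mathbb R^{m+m^9}$ with the following property for $N=\lceil e^{m^4}\rceil$. If $t\in(T_{j+1},T_j)$ is fixed and $x\sim p_t$ is independent of the training set, then as $m\to\infty$,*
$$\big\|A-\Sigma_0(\Sigma_0+tI)^{-1}\oplus0\big\|_F\to0,\qquad\big\|\hat A-\Sigma_j(\Sigma_j+tI)^{-1}\oplus0\big\|_F\to0$$
*in probability.*

If each $\Sigma_j$ deletes the top remaining eigenspace of $\Sigma_{j-1}$, we obtain the staircase proposed in [1], with long steps and with the exact Jacobian. Deleting the eigenspaces in any other order works equally well.

## 2 Discussion

Under the empirical score, the worst-case lifetime of a loss of $k$ dimensions is $k^{-1/2}$ up to logarithms, when $d$ may be a sufficiently large fixed power of $k$. Measurements at held-out points obey no such bound. A staircase observed there therefore need not describe the sampler, and its order need not reflect the variances of the data.

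Theorem 1 also suggests a test. At a noised training point, and outside a short set of times, $\dim_a\hat A$ is either zero or greater than $\dim_bA-k$. A dimension averaged over points can still decline smoothly, through a changing fraction of fully memorized points. Large, lasting partial losses at individual noised training points of a high-dimensional network would have to come from its departure from the empirical Jacobian.

The results have the following limits.

- They concern exact Jacobians of exact scores. They do not contradict the network experiments of [1] or its finite-difference measurements at the origin.
- The bounds are integrated over time. Theorem 3 shows that particular times can be exceptional.
- We have not optimized the constants or the logarithms.
- The example has $d\asymp k^4$. We do not know whether the exponent is attained when $k\asymp d$.

## 3 Methods

### 3.1 Comparing covariances across noise levels

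For densities $q,q'$ let $\Delta(q,q')=\int(q-q')^2/(q+q')$, which is comparable to the squared Hellinger distance. Bounds on score errors by Hellinger distance, with logarithmic losses, go back to Jiang and Zhang [15]. We need a bound for covariances whose constant does not depend on dimension.

**Lemma 5.** *Let $\mu,\nu$ be distributions on $\mathbb R^d$ with $m_4=\int|u|^4\,d(\mu+\nu)<\infty$. For $0<\varepsilon\le1$ and every integer $J\ge1$,*
$$\big\|(\operatorname{Cov}\nu-(1+\varepsilon)\operatorname{Cov}\mu)_+\big\|_F\le\frac{CJ}{\varepsilon^3}\Big[\sum_{j=-J}^{J-1}2^j\Delta(\mu*\gamma_{2^j},\nu*\gamma_{2^j})+2^{-J}(1+m_4)\Big].$$

*Proof.* Fix $M\succeq0$ with $\|M\|_F=1$. Let $\bar u$ be the mean of $\mu$, and put $Q(u)=(u-\bar u)^\top M(u-\bar u)$. Then $\mu(Q)=\langle M,\operatorname{Cov}\mu\rangle$ and $\nu(Q)\ge\langle M,\operatorname{Cov}\nu\rangle$. By duality it suffices to bound $\nu(Q)-(1+\varepsilon)\mu(Q)$ uniformly in $M$.

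We cut $Q$ into dyadic layers and estimate each layer at its own noise level. Set
$$\delta=\varepsilon/10,\qquad\Lambda_j=12J\delta^{-2}2^j,\qquad\psi_j(q)=\min\{(q-\Lambda_j)_+,\Lambda_j\}.$$
For $q\ge0$,
$$q-\Lambda_{-J}-q^2/\Lambda_J\le\sum_{j=-J}^{J-1}\psi_j(q)\le q. \tag{3}$$

For a standard Gaussian $z$, let $Q_j=Q(u+2^{j/2}z)-2^j\operatorname{tr}M$. Then
$$Q_j-Q(u)=2^{1+j/2}z^\top M(u-\bar u)+2^j(z^\top Mz-\operatorname{tr}M).$$
We have $|M(u-\bar u)|^2\le Q(u)$. The Laurent–Massart inequality [16] gives $|z^\top Mz-\operatorname{tr}M|\le2\sqrt\ell+2\ell$ with probability at least $1-2e^{-\ell}$. Take $\ell=2J$ and use the Gaussian tail bound on the linear term. With probability at least $1-4e^{-2J}$,
$$|Q_j-Q|\le2\sqrt{2\ell\,2^jQ}+4\ell\,2^j\le\delta(Q+\Lambda_j).$$

On this event,
$$\psi_j\big((1-2\delta)Q\big)\le\psi_j(Q_j)\le\psi_j\Big(\frac{1+\delta}{1-\delta}Q\Big).$$
Indeed, the left inequality is trivial if $Q\le\Lambda_j$, and otherwise $Q_j\ge(1-2\delta)Q$. The right one is trivial if $Q_j\le\Lambda_j$, and otherwise $Q_j\le(1+\delta)Q+\delta Q_j$.

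Put $g_j(u)=\mathbb E_z\psi_j(Q_j)$ and $g=\sum_jg_j$. The exceptional events contribute at most $4e^{-2J}\sum_j\Lambda_j\le4\Lambda_{-J}$. Hence (3) gives
$$(1-2\delta)Q-Q^2/\Lambda_J-5\Lambda_{-J}\le g\le\frac{1+\delta}{1-\delta}Q+4\Lambda_{-J}. \tag{4}$$

The numbers $\mu(g_j)$ and $\nu(g_j)$ are the integrals of one function, with values in $[0,\Lambda_j]$, against $\mu*\gamma_{2^j}$ and $\nu*\gamma_{2^j}$. Write $\Delta_j$ for the divergence between these densities. By Cauchy–Schwarz,
$$\nu(g_j)-\mu(g_j)\le\sqrt{\Lambda_j\Delta_j\,(\nu(g_j)+\mu(g_j))}\le\delta\big(\nu(g_j)+\mu(g_j)\big)+\frac{\Lambda_j\Delta_j}{4\delta}.$$
Summing over $j$ and using (4),
$$\nu(Q)\le\frac{(1+\delta)^2}{(1-\delta)^2(1-2\delta)}\,\mu(Q)+C\Big[\delta^{-1}\sum_j\Lambda_j\Delta_j+\Lambda_{-J}+\frac{\nu(Q^2)}{\Lambda_J}\Big].$$
The coefficient of $\mu(Q)$ is at most $1+\varepsilon$, and $\nu(Q^2)\le8m_4$. ∎

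### 3.2 Proofs of Proposition 2 and Theorem 1

Fix two distributions $P,\hat P$, and let $Z=\hat p_t(x_t)/p_t(x_t)$ with $x_t\sim\hat p_t$. Let $\nu,\hat\nu$ be the laws of $u=(y-x_t)/\sqrt t$ under $\pi,\hat\pi$. Their covariances are $A$ and $\hat A$.

**Lemma 6.** *For all $v,K>0$,*
$$\mathbb E\int_{t_0}^{t_1}\mathbf 1\{Z\le K\}\;v\,\Delta(\nu*\gamma_v,\hat\nu*\gamma_v)\,\frac{dt}t\le8\log(1+K).$$

*Proof.* Put $t'=t/(1+1/v)$. Let $q,\hat q$ be the conditional densities of $x_{t'}$ given $x_t$ under the two priors. By the Brownian bridge formula, given $y$ and $x_t$,
$$\frac{x_{t'}-x_t}{(1-t'/t)\sqrt t}\sim\mathcal N(u,vI).$$
Thus $\Delta(q,\hat q)=\Delta(\nu*\gamma_v,\hat\nu*\gamma_v)$.

Let $f_t=p_t/\hat p_t$. By Bayes' rule, $\varrho:=f_{t'}(x_{t'})/f_t(x_t)$ equals $(q/\hat q)(x_{t'})$, and so has conditional mean one. Define $\Phi(t)=\mathbb E\log(1+Kf_t(x_t))$. By Jensen's inequality, $0\le\Phi\le\log(1+K)$. With $\vartheta=Kf_t(x_t)/(1+Kf_t(x_t))$,
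$$\Phi(t)-\Phi(t')=\mathbb E\big[\vartheta(\varrho-1)-\log(1+\vartheta(\varrho-1))\big].$$

The integrand is nonnegative and nondecreasing in $\vartheta$. On $\{Z\le K\}$ we have $\vartheta\ge1/2$. Since $w-\log(1+w)\ge w^2/(2\max\{1,1+w\})$, the integrand there is at least $(\varrho-1)^2/(8(1+\varrho))$. Therefore
$$\mathbb E\big[\mathbf 1\{Z\le K\}\Delta(q,\hat q)\big]\le8\big(\Phi(t)-\Phi(t')\big).$$
Integrated against $dt/t$, the right side telescopes to at most $8\log(1+1/v)\log(1+K)$. Finally, $v\log(1+1/v)\le1$. ∎

*Proof of Proposition 2.* Under either prior, $u$ is a standard Gaussian once $x_t$ is averaged over the corresponding marginal. Changing measure on $\{Z\le K\}$ gives
$$\mathbb E\Big[\mathbf 1\{Z\le K\}\int|u|^4\,d(\nu+\hat\nu)\Big]\le(K+1)\,d(d+2)\le4K^3.$$
Apply Lemma 5 in both directions with $J=\lceil4\log_2K\rceil$, and integrate over time. The terms $2^{-J}(1+m_4)$ integrate to at most $5$. By Lemma 6, each of the $2J$ divergence terms integrates to at most $8\log(1+K)$. The total is $O(\varepsilon^{-3}J^2\log K)$. ∎

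*Proof of Theorem 1.* Now $\hat P$ is the empirical measure and $x_t=y^1+W_t$. Put
$$L(y)=\gamma_t(x_t-y)/p_t(x_t).$$
Then $\pi=LP$ and $Z=N^{-1}\sum_iL(y^i)$, and $\hat\pi$ gives weight $L(y^i)/(NZ)$ to $y^i$. A variance is at most the second moment about $y^1$, so
$$Z\operatorname{tr}\hat A\le\frac1{Nt}\sum_{i\ge2}L(y^i)\,|y^i-y^1|^2.$$
The points $y^i$ with $i\ge2$ are independent of $(y^1,x_t)$, and $y^1$ has law $\pi$ given $x_t$. Hence
$$\mathbb E[Z\operatorname{tr}\hat A]\le2\,\mathbb E\operatorname{tr}A\le2d. \tag{5}$$

Take $K=n^6$. Proposition 2, applied conditionally on the training set, handles the event $\{Z\le K\}$. By (5),
$$\mathbb P(Z>K,\ \operatorname{tr}\hat A\ge1/n)\le2n^{-4}.$$
Also $\mathcal E_\varepsilon\le\operatorname{tr}A+\operatorname{tr}\hat A$. Each trace has second moment at most $d(d+2)$, because $x_t$ has law $\hat p_t$ given the training set and law $p_t$ unconditionally. So $\mathbb E\mathcal E_\varepsilon^2\le8n^2$. By Cauchy–Schwarz, the event $\{Z>K\}$ contributes at most $4/n$ per unit of logarithmic time. This proves (1).

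For (2), use (1) with $\max\{n,1/a\}$ in place of $n$ and with $\varepsilon=\min\{1,(b-a)/(2a)\}$. At a partially memorized state, $\operatorname{tr}\hat A>a$. If $\Pi$ projects onto the lost subspace, then
$$\mathcal E_\varepsilon\ge\big\langle\Pi/\sqrt k,\;A-(1+\varepsilon)\hat A\big\rangle\ge\tfrac12(b-a)\sqrt k.\qquad∎$$

### 3.3 Which components does a training set represent?

Both constructions use the truncation argument of channel resolvability [17]. Let $P$ be a finite mixture, and regard the component label as part of each data point. Let $Y\sim P$ and $x=Y+W_t$, and define $L$ as above. For a set $S$ of components, put $A^S=t^{-1}\operatorname{Cov}\pi(\cdot\mid S)$.

**Lemma 7.** *Consider a sequence of such problems with $\zeta\to0$ and $N\ge1/\zeta$, in which $d$, $1/t$ and $\mathbb E|Y|^4$ are at most $\zeta^{-o(1)}$. Suppose that, with probability at least $1-\zeta$,*
$$L(Y)\le\zeta N\ \text{ if }Y\in S,\qquad L(Y)\ge N/\zeta\ \text{ if }Y\notin S.$$
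*If the training set is independent of $x$, then $\|\hat A-A^S\|_F\to0$ in probability on the event $\{\pi(S)\ge\zeta^{1/100}\}$. If instead $Y=y^1$, the same holds on $\{Y\in S\}$.*

*Proof.* Given $x$, let
$$\Omega_1=\{y\in S:L(y)\le\zeta N\},\qquad\Omega_2=\{y\notin S:L(y)\ge N/\zeta\},$$
and let $\Omega_3$ be the rest. By hypothesis, $\mathbb E\pi(\Omega_3)\le\zeta$. For a monomial $\chi$ of degree at most two, we compare $N^{-1}\sum_iL(y^i)\chi(y^i)$ with $\int_S\chi\,d\pi$. Suppose first that the sample is independent of $x$.

- Since $P(\Omega_2)\le\zeta/N$, no sample point lies in $\Omega_2$, except with probability at most $\zeta$.
- The sum over $\Omega_1$ has conditional mean $\int_{\Omega_1}\chi\,d\pi$ and conditional variance at most $\zeta\int\chi^2d\pi$.
- The contributions of $\Omega_3$ to the sum and to the integral each have expected absolute value at most $(\zeta\,\mathbb E\chi(Y)^2)^{1/2}$.

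Apply Markov's inequality and a union bound over the $O(d^2)$ monomials. With probability $1-o(1)$, all errors are at most $\zeta^{1/4}$ and all the integrals have absolute value at most $\zeta^{-1/100}$. If also $\pi(S)\ge\zeta^{1/100}$, the normalized covariances differ entrywise by $O(\zeta^{1/5})$. This proves the first claim.

If $Y=y^1\in S$, the first summand has absolute value at most $\zeta|\chi(Y)|$, except with probability $\zeta$. The other $N-1$ points are independent of $x$, and omitting one point multiplies the conditional mean by $1-1/N$. The same estimates therefore apply. Finally, $\mathbb P(Y\in S,\ \pi(S)<\zeta^{1/100})\le\zeta^{1/100}$. ∎

### 3.4 Proof of Theorem 3

#### 3.4.1 Data model

Set
$$H=(4/a)^{1/4},\qquad\beta=(3000H)^{-1/3},\qquad h=\lceil(120k/\beta^6)^2\rceil,\qquad\eta=h^{-1/4}.$$
Thus $\beta<H/4$ and $\eta\asymp k^{-1/2}$. The ambient space is $\operatorname{Sym}_h\oplus\mathbb R^k$, with the Frobenius inner product on symmetric $h\times h$ matrices. A data point is
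$$Y=\big(r_i\sqrt{h/2}\;\xi\xi^\top,\ Y'\big),\qquad r_0=r=1-H\eta,\quad r_1=1.$$
Here the sheet $i\in\{0,1\}$ is uniform, $\xi$ is uniform on the unit sphere, and $Y'\sim\mathcal N(0,\frac{2b}{1-b}I_k)$, all independently. The manifold has dimension $m=h-1+k$.

Write $s=1/t$ and $s_*=1-\beta\eta$, and choose
$$N=\big\lceil e^{h(1-3\beta\eta)/4}\big\rceil,$$
$$I_{\rm early}=\{t:4\beta\eta\le1-s\le5\beta\eta\},\qquad I_{\rm late}=\{t:\beta\eta\le1-s\le2\beta\eta\}.$$
On both intervals the block $Y'$ contributes $k$ eigenvalues equal to $2b/(1+b)+o(1)$ to $A$ and to every $A^S$. These exceed $b$ by a fixed margin. It remains to study the matrix block.

Let $\theta_s$ be the matrix block of $s\,x_{1/s}$. By time inversion, $\theta_s=sY^{\rm mat}+B_s$ for a Brownian motion $B$. On sheet $i$,
$$X:=\sqrt{2/(hs)}\;\theta_s=\lambda_i\xi\xi^\top+\text{GOE},\qquad\lambda_i=r_i\sqrt s,$$
where the GOE matrix has limiting spectrum $[-2,2]$. The likelihood ratio of sheet $i$ against pure noise is
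$$f_i=\mathbb E_\xi\exp\big(h\lambda_i\,\xi^\top X\xi/2-h\lambda_i^2/4\big).$$
The even moments of $\sqrt h\,\xi\cdot\xi'$, for independent $\xi,\xi'$, are at most those of a standard Gaussian. The usual second-moment computation (see [18]) therefore gives, for $s\le s_*$ and large $h$,
$$\mathbb E_{\rm GOE}f_i^2=\mathbb E\,e^{h\lambda_i^2(\xi\cdot\xi')^2/2}\le(1-\lambda_i^2)^{-1/2}\le h. \tag{6}$$

#### 3.4.2 Posterior moments on one sheet

Call $X$ *regular* if its eigenvalues $\ell_j$ lie in $[-2-h^{-0.65},2+h^{-0.65}]$ and their counting function is uniformly within $h^{0.01}$ of $h$ times the semicircle distribution function. By eigenvalue rigidity [19], a GOE matrix is regular with probability $1-O(h^{-D})$ for every $D$. By (6) and Cauchy–Schwarz, the same holds on either sheet, uniformly for each $s\le s_*$.

For $0<\lambda\le\sqrt{s_*}$, put $\kappa=1-\lambda\ge\beta\eta/2$ and
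$$F_\lambda(\ell)=\frac1{1+\lambda^2-\lambda\ell}=\frac1{\kappa^2+\lambda(2-\ell)}.$$
On the above spectral interval, $F_\lambda$ is positive, increasing and at most $(1+o(1))\kappa^{-2}$. It is also the generating function, in $\lambda$, of the orthonormal polynomials of the semicircle law. Hence $F_\lambda$ has semicircle integral $1$, and $F_\lambda F_{\lambda'}$ has integral $(1-\lambda\lambda')^{-1}$. Integration by parts gives, for regular $X$ and $\lambda'\le\lambda$,
$$\frac{\operatorname{tr}F_\lambda(X)}h=1+O(h^{-0.99}\kappa^{-2}),\qquad\frac{\operatorname{tr}F_\lambda(X)F_{\lambda'}(X)}h=\frac1{1-\lambda\lambda'}+O\Big(\frac{h^{-1/5}}\kappa\Big). \tag{7}$$

Let $\langle\cdot\rangle$ denote the average over the unit sphere with weight $e^{h\lambda\xi^\top X\xi/2}$. We use coordinates in an eigenbasis of $X$.

**Lemma 8.** *Put $c_j=F_\lambda(\ell_j)/h$. Uniformly over regular $X$, $0<\lambda\le\sqrt{s_*}$ and indices $j,l$,*
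$$\langle\xi_j^2\rangle=c_j\big(1+O(h^{-1/8})\big),\qquad\langle\xi_j^2\xi_l^2\rangle=(1+2\delta_{jl})\,c_jc_l\big(1+O(h^{-1/8})\big).$$

*Proof.* The measure is that of $g\sim\mathcal N(0,\operatorname{diag}(c_j))$ conditioned on $|g|^2=1$, a standard representation [20]. Let $\rho$ be the density of $|g|^2$, and let $v^2=2\sum c_j^2$ be its variance. By (7),
$$v^2\asymp(h\kappa)^{-1},\qquad\max_jc_j/v=O(h^{-1/8}),\qquad\Big|\sum_jc_j-1\Big|/v=o(1).$$

The numbers $b_j=2c_j^2/v^2$ sum to one and are eventually at most $1/8$. By concavity of the logarithm, the characteristic function of $|g|^2/v$ has modulus
$$\prod_j(1+2b_ju^2)^{-1/4}\le(1+u^2/4)^{-2}.$$
Fourier inversion gives $\|\rho'\|_\infty\le C/v^2$. Together with Lyapunov's central limit theorem and dominated convergence, it also gives $v\rho(1)\to(2\pi)^{-1/2}$.

Size-biasing a chi-square variable adds two degrees of freedom. So, with independent $\chi^2_2$ variables $V,V'$,
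$$\langle\xi_j^2\rangle=c_j\frac{\mathbb E\rho(1-c_jV)}{\rho(1)},\qquad\langle\xi_j^2\xi_l^2\rangle=(1+2\delta_{jl})c_jc_l\frac{\mathbb E\rho(1-c_jV-c_lV')}{\rho(1)}.$$
Both ratios are $1+O(\max_jc_j/v)$. ∎

The matrix block of the Jacobian conditioned on sheet $i$ is $A_i=(h\lambda_i^2/2)\operatorname{Cov}(\xi\xi^\top)$. By sign symmetry, the orthonormal coordinates $\sqrt2\,\xi_j\xi_l$ with $j<l$ are centred, and are uncorrelated with each other and with the diagonal coordinates. They give eigenvalues
$$(1+o(1))\,\lambda_i^2\,F_{\lambda_i}(\ell_j)F_{\lambda_i}(\ell_l)/h,\qquad j<l. \tag{8}$$
The remaining block has trace at most $\frac h2\sum_j\langle\xi_j^4\rangle=O(1/\kappa)$. Now let $t$ lie in either interval, and let $X$ be regular.

*Sheet 0.* Here $\kappa\ge H\eta$. The eigenvalues (8) are at most $(1+o(1))H^{-4}\le a/2$, and the remaining block has trace $O(\sqrt k)$. Therefore
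$$\dim_{a/2}A_0=O(\sqrt k). \tag{9}$$

*Sheet 1.* Here $\kappa\le3\beta\eta$. By regularity, the number of $\ell_j\ge2-\beta^2\eta^2$ is $(\frac2{3\pi}+o(1))\beta^3h^{1/4}\ge\beta^3h^{1/4}/5$. Each has $F_{\lambda_1}(\ell_j)\ge(10\beta^2\eta^2)^{-1}$. They form at least $\beta^6\sqrt h/60\ge2k$ pairs, so
$$A_1\text{ has at least }2k\text{ eigenvalues}\ \ge\frac{1-o(1)}{100\beta^4}. \tag{10}$$

#### 3.4.3 The true posterior keeps both sheets

Condition on sheet 0. Let $\bar y_i$ be the posterior mean of the matrix block under sheet $i$, and let $U_s=\log(f_0/f_1)$. Itô's formula gives
$$dU_s=(\bar y_0-\bar y_1)\cdot d\tilde B_s+\tfrac12|\bar y_0-\bar y_1|^2ds,\qquad U_0=0,$$
where $\tilde B$ is the innovation Brownian motion. The means are bounded, so $U$ is a submartingale and $e^{-U}$ is a martingale.

For regular $X$, Lemma 8 gives $\bar y_i=r_iF_{\lambda_i}(X)/\sqrt{2h}+e_i$, with $|e_i|^2=O(h^{-1/4}/(1-s))$. By (7),
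$$|\bar y_0-\bar y_1|^2\le\frac1{1-s}-\frac{2r}{1-sr}+\frac{r^2}{1-sr^2}+\frac{Ch^{-1/5}}{1-s}.$$
Irregular $X$ contribute $o(1)$ to the expectation, since $|\bar y_i|^2\le h/2$. For large $h$ we obtain
$$\mathbb EU_{s_*}\le\frac12\log\frac{(1-s_*r)^2}{(1-s_*)(1-s_*r^2)}+o(1)=\frac12\log\frac{(H+\beta)^2}{\beta(2H+\beta)}+o(1)\le\frac12\log\frac H\beta .$$

Stop $U$ when it reaches $u=\log(H/\beta)+2$, or at $s_*$ if that comes first. The negative part of the stopped value has mean at most $\mathbb Ee^{-U}=1$. Hence
$$\mathbb P\Big(\sup_{s\le s_*}U_s\ge u\Big)\le\frac{\mathbb EU_{s_*}+1}u\le\frac12.$$

Let $G$ be the event that $Y$ lies on sheet 0 and $U_s<u$ for all $s\le s_*$. Its unconditional probability is at least $1/4$. On $G$, sheet 1 has posterior probability at least $\beta/(15H)$. By the law of total covariance, the matrix block of $A$ then dominates $\frac\beta{15H}A_1$.

By (10) and the choice of $\beta$, this block has at least $2k$ eigenvalues of size at least $2-o(1)$. Adding the block $Y'$ gives $\dim_bA\ge3k$, with a fixed margin, on $G$ whenever $X$ is regular.

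#### 3.4.4 The empirical posterior loses one sheet

For $Y$ on sheet $i$,
$$\log L(Y)=\frac{h\lambda_i^2}4+B_s\cdot Y^{\rm mat}-\log\frac{f_0+f_1}2+\imath',$$
where $\imath'$ is the contribution of $Y'$. We bound the last three terms.

- The term $B_s\cdot Y^{\rm mat}$ is a centred Gaussian of variance at most $h/2$.
- Since $f=(f_0+f_1)/2$ is the likelihood ratio of the observation, (6) gives $\mathbb P(|\log f|>w)\le(1+h)e^{-w}$.
- The term $\imath'$ is a constant of size $O(k)$ plus half the difference of two $\chi^2_k$ variables, and $k=O(\sqrt h)$.

Thus $|\log L(Y)-h\lambda_i^2/4|\le3h^{0.6}$, except with probability at most $\zeta=e^{-h^{0.1}}$.

On both intervals, $h\lambda_0^2/4$ lies below $\log N$ by at least $\beta h^{3/4}/5$. The quantity $h\lambda_1^2/4$ lies below $\log N$ by that amount on $I_{\rm early}$, and above it by that amount on $I_{\rm late}$. Lemma 7 therefore applies on $G$, uniformly in $t$.

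- On $I_{\rm early}$, take $S=\{0,1\}$. Then $\hat A=A+o(1)$, so $\dim_b\hat A\ge3k$.
- On $I_{\rm late}$, take $S=\{0\}$. Then $\hat A$ is within $o(1)$ of the direct sum of $A_0$ and the block of $Y'$. By (9), $k\le\dim_b\hat A\le\dim_a\hat A\le k+O(\sqrt k)$.

Each time in $I_{\rm late}$ is thus partially memorized at level $k$ with probability at least $1/4-o(1)$. Both intervals have logarithmic length at least $\beta\eta\asymp k^{-1/2}$, and Fubini's theorem finishes the proof. ∎

### 3.5 Proof of Theorem 4

Take components
$$P_i=\mathcal N\big(0,\ \Sigma_i\oplus2T_{i+1}m^{-5}I_{m^9}\big),\qquad0\le i\le R,$$
with weights $\omega_i\propto e^{-im^2}$, and put $p_{i,t}=P_i*\gamma_t$. The extra coordinates set the time at which each component is lost. For $Y$ drawn from component $i$,
$$\log L(Y)=\log\frac{\gamma_t(x-Y)}{p_{i,t}(x)}+\log\frac{p_{i,t}(x)}{p_t(x)}.$$

In the first term, each principal coordinate of variance $\sigma^2$ contributes an independent copy of
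$$\tfrac12\log(1+\sigma^2/t)+\sqrt{\sigma^2/(\sigma^2+t)}\;gg',$$
where $g,g'$ are independent standard Gaussians. The sum has mean $m^4T_{i+1}/t+O(m)$ and variance $O(m^4)$. By Bernstein's inequality, a deviation of $\delta m^4$ has probability at most $2e^{-c_\delta m^4}$.

The second term is at most $\log(1/\omega_i)=O(m^2)$. By Markov's inequality it is at least $-2m^3$, except with probability $e^{-2m^3}$. For $t\in(T_{j+1},T_j)$, the hypotheses of Lemma 7 therefore hold with $\zeta=e^{-m^3}$ and $S=\{j,\dots,R\}$.

With probability $1-o(1)$, $x$ comes from component 0. The Gaussian formula for relative entropy gives
$$\operatorname{KL}(p_{0,t}\|p_{i,t})=O(m)+O(m^9\cdot m^{-10}).$$
Hence $|\log(p_{i,t}/p_{0,t})(x)|\le m^{3/2}$ for all $i$, with probability $1-o(1)$. The posterior weight of component $i$ is then $e^{-im^2+O(m^{3/2})}$. In particular $\pi(S)\ge\zeta^{1/100}$. Up to mass $e^{-m^2/2}$, the posterior $\pi$ is carried by component 0 and $\pi(\cdot\mid S)$ is carried by component $j$.

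The posterior mean of each component has norm at most $|x|$, which is polynomial in $m$ with probability $1-o(1)$. Each component's posterior covariance is at most $tI$. So $A$ and $A^S$ are within $o(1)$, in Frobenius norm, of the Jacobians of $P_0$ and $P_j$ respectively. The extra coordinates contribute Frobenius norm $O(m^{9/2}m^{-5})\to0$ to these Jacobians. Lemma 7 completes the proof. ∎
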